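\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Zeno Extremals and Zeno-Free Minimizers\\ in Optimal Control of Impact Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clark, Oprea and Graven showed that steady Zeno extremals of the hybrid maximum principle form a null set when the extended reset has the boundary identity property. We remove this hypothesis, which fails for controlled mechanical systems, for hybrid Hamiltonian systems with an injective return map. We then consider control-affine impact systems with quadratic control cost, positive restitution, and a control that acts across the wall. Here all Zeno extremals with bounded state and integrable control form a null set, including the spasmodic ones. If impacts are elastic and the load on the wall never vanishes, these extremals lie in countably many hypersurfaces.

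For fully actuated mechanical systems with elastic impacts and nonvanishing load, no exceptional set is needed for optimal trajectories: every minimizer has finitely many impacts, provided its prescribed end states are not tangent to the wall. Examples show that the dimension bound is attained, and that the last result fails for inelastic impacts and for zero load.
\end{abstract}

\section{Introduction}
The hybrid maximum principle describes an optimal path as a sequence of Hamiltonian arcs joined by a symplectic jump. It presupposes that there are finitely many jumps. A hybrid trajectory can, however, be Zeno, meaning that it jumps infinitely often in finite time. Two questions follow. How many solutions of the Hamiltonian system are Zeno? Can the optimal one be among them?

The problem under consideration is to minimize
\begin{equation*}
 \int_0^T \ell(x,u)\,dt+g(x(T))
 \qquad\text{subject to}\qquad
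 \begin{cases}\dot x=f(x,u), & x\notin S,\\ x^+=\Delta(x^-), & x\in S,\end{cases}
\end{equation*}
on an $n$-dimensional manifold $M$. Clark, Oprea and Graven \cite[Theorem 7.8]{COG}, using a theorem of Clark and Bloch \cite{CB}, proved that for almost every initial state, almost no initial costate produces a steady Zeno extremal. ``Steady'' means that the impact points do not escape to infinity in $T^*M$. Their theorem requires the extended reset to have the boundary identity property. They left open the remaining, ``spasmodic,'' case, and asked which systems have no Zeno behavior at all \cite[\S\S9.2--9.3]{COG}. Clark and Oprea later showed that Zeno motion can be optimal for an inelastic ball \cite{CO1}. Further analysis of Zeno arcs appears in \cite{Clark,CO2}, where the maximum principle is again stated for arcs with finitely many resets.

An elementary example shows what is missing. Take an elastic ball, $\ddot h=-\gamma+u$ with $h\ge0$, $\gamma>0$ and $\ell=u^2/2$. Along an extremal, $u$ is affine between impacts, $u^+=-u^-$ at impacts, and $\ddot h^2-2\dot u\dot h$ is conserved. Choose $\rho\in(0,1)$ and put
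\begin{equation}\label{eq:ball}
 c=\frac{2\gamma}{1+\rho},\qquad a=-c(2-\rho),\qquad b=-c(2\rho-1).
\end{equation}
Launch the ball from the floor with speed $v$, and let $\ddot h$ run linearly from $a$ to $b$ during the time $2v/c$. The ball then lands with speed $\rho v$. The conserved quantity is $(a^2+ab+b^2)/3$ for every $v$, and $a+b=-2\gamma$. So the flights with speeds $v,\rho v,\rho^2v,\dots$ join to form a Zeno extremal of finite cost. These extremals fill a hypersurface in the four-dimensional space $T^*M$. All of them are spasmodic, since the costate $\dot u$ blows up. Moreover, the rule $u^+=-u^-$ violates the boundary identity property.

This work improves \cite[Theorem 7.8]{COG} in four steps.
\begin{enumerate}
\item If the return map is injective, steady Zeno extremals form a null set without the boundary identity property (Theorem \ref{thm:steady}).
\item For control-affine impact systems with quadratic control cost, positive restitution and an actuated wall, all Zeno extremals with bounded state and integrable control form a null set. Nothing is assumed about the costate (Theorem \ref{thm:null}).
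\item If, in addition, impacts are elastic and the load does not vanish, this set has codimension at least one, as in the example (Theorem \ref{thm:hyper}). The load is the acceleration pressing the system against the wall; for the ball it is $\gamma$.
\item For fully actuated mechanical systems with elastic impacts and nonvanishing load, \emph{every} minimizer has finitely many impacts, provided its prescribed end states are not tangent to the wall. For positive load the minimizer is an extremal, so the finiteness presupposed by the maximum principle becomes a conclusion (Theorem \ref{thm:min}).
\end{enumerate}
The first step adapts the classical recurrence argument for billiards \cite[Chapter 6]{CFS}. The main work is in the other three. Studying an accumulation of events through a rescaled return map is an idea from the theory of chattering controls \cite{ZB}. The sign of the load is known to govern Zeno behavior in uncontrolled mechanical systems \cite{LA}.

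Section \ref{sec:systems} defines the systems. Steady and spasmodic executions are treated in Sections \ref{sec:steady} and \ref{sec:spasmodic}, and the structure of the Zeno set in Section \ref{sec:structure}. Minimizers are the subject of Section \ref{sec:min}. Section \ref{sec:examples} contains examples that test the hypotheses.

All data are $C^\infty$ and all manifolds are second countable. The letters $c,C$ denote positive constants that may change from line to line.

\section{Hybrid and Impact Systems}\label{sec:systems}
We recall the Hamiltonian systems of \cite{COG} and then specialize to impacts.

\subsection{Hybrid Hamiltonian Systems}
Let $\vartheta$ be the canonical one-form on $T^*M$ and $\omega=-d\vartheta$.

\begin{definition}[Hybrid Hamiltonian System]
Let $H:T^*M\to\mathbb R$, and let $S$ be an open subset of a regular level set $h^{-1}(0)\subset M$. The extended guard is
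\[
 S^*=\{\zeta\in T^*M|_S:\ X_Hh(\zeta)<0\}.
\]
An extended reset is a smooth map $\tilde\Delta:S^*\to T^*M$ with $\tilde\Delta^*\vartheta=\iota^*\vartheta$ and $H\circ\tilde\Delta=H$, where $\iota$ is the inclusion of $S^*$. An \emph{extremal} follows $X_H$ and jumps by $\tilde\Delta$ on reaching $S^*$. The \emph{return map} $P$ sends an impact point in $S^*$ to the next one, when there is one.
\end{definition}

The hybrid flow in \cite{COG} is defined in both time directions. We keep only the following consequence of this.

\begin{assume}\label{ass:inj}
The return map is injective.
\end{assume}

\begin{definition}[Zeno Types]
An extremal is \emph{Zeno} if its consecutive impact times satisfy $t_k\nearrow t_\infty<\infty$. It is \emph{steady} if infinitely many of its impact points lie in one compact subset of $T^*M$, and \emph{spasmodic} otherwise.
\end{definition}

\subsection{Controlled Impact Systems}
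\begin{definition}[Controlled Impact System]\label{def:cis}
A controlled impact system with restitution $e>0$ consists of a manifold $M$ with boundary, and dynamics and running cost
\[
 \dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad \ell=\tfrac12|u|^2+\ell_0(x),\qquad u\in\mathbb R^m,
\]
of the following form near the wall $\partial M$. A neighborhood of $\partial M$ is identified with a neighborhood of $\{h=0\}$ in $[0,\infty)\times\mathbb R\times\Gamma$, with points $(h,y,z)$. There $\dot h=y$ for every $u$, and
\[
 S=\{h=0,\ y<0\},\qquad \Delta(0,y,z)=(0,-ey,z).
\]
The manifold $\Gamma$ is identified with the \emph{grazing set} $\{h=y=0\}$. The wall is \emph{actuated} if $\beta:=\sum_{i\ge1}(f_iy)^2$ is positive on $\Gamma$.
\end{definition}

A mechanical system on a Riemannian manifold $Q$ with boundary, with Newton's impact law, has this form. Take $M=TQ$, boundary normal coordinates $q=(h,s)$, and $z=(s,\dot s)$. Its wall is actuated if at each point of $\partial Q$ some control force is not tangent to $\partial Q$. This holds, for instance, for the underactuated pendulum on a cart in \cite{COG}. Time-dependent data are included by appending $t$ to $z$.

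Let $(p_h,\eta,p_z)$ be the costates of $(h,y,z)$, and put $w=(z,p_z)$. The minimizing control is $u_i=-\langle p,f_i\rangle$, and the optimal Hamiltonian is
\[
 H=\ell_0+\langle p,f_0\rangle-\tfrac12\sum_{i\ge1}\langle p,f_i\rangle^2=p_hy+G(h,y,\eta,w),
\]
where $G$ is a quadratic polynomial in $(\eta,p_z)$. Between impacts,
\begin{equation}\label{eq:ham}
 \dot h=y,\qquad \dot y=G_\eta,\qquad \dot\eta=-p_h-G_y,\qquad \dot p_h=-G_h,\qquad \dot w=(G_{p_z},-G_z).
\end{equation}
The extended reset is
\begin{equation}\label{eq:reset}
 y^+=-ey^-,\qquad \eta^+=-\eta^-/e,\qquad w^+=w^-,\qquad H^+=H^-,
\end{equation}
where the last equation determines $p_h^+$.

An extremal is stopped if its state reaches $\Gamma$. Those that do so after finitely many impacts lie in countably many smooth images of $(2n-1)$-manifolds, so this convention affects none of our bounds on measure or dimension. Assumption \ref{ass:inj} holds automatically, because \eqref{eq:reset} is injective and an arc between impacts is determined by its endpoint.

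\begin{remark}
The boundary identity property asks that $\tilde\Delta$ tend to the identity at points of $\overline{S^*}\cap\overline{\tilde\Delta(S^*)}=T^*M|_\Gamma$. By \eqref{eq:reset} this fails wherever $\eta\neq0$. So \cite[Theorem 7.8]{COG} does not apply to these systems.
\end{remark}

\begin{definition}[Load]
Write
\[
 G(0,0,\eta,w)=G_0(w)-\gamma(w)\eta-\tfrac12\beta(z)\eta^2 .
\]
The function $\gamma$ is the \emph{load}. We also set $E=\gamma^2-2\beta(H-G_0)$.
\end{definition}

The function $E$ depends only on $(w,H)$, so it does not jump at impacts. Let $A=G_\eta$ be the normal acceleration. Over a compact coordinate box around a point of $\Gamma$, for any $N\ge1+|\eta|+|p_z|$, the definitions give
\begin{align}
 A&=-\gamma-\beta\eta+O\big((h+|y|)N\big),\label{eq:A}\\
 E&=A^2-2\beta p_hy+O\big((h+|y|)N^2\big).\label{eq:E}
\end{align}
At an impact, \eqref{eq:reset} and \eqref{eq:A} give
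\begin{equation}\label{eq:jump}
 eA^++A^-=-(1+e)\gamma+O(|y|N).
\end{equation}

\section{Steady Zeno Executions}\label{sec:steady}
The form $i_{X_H}\omega^n=n\,dH\wedge\omega^{n-1}$ restricts to a volume form on $S^*$, because $X_H$ is transverse to $S^*$. Call the resulting measure the \emph{flux} $\nu$.

\begin{lemma}\label{lem:rec}
Suppose Assumption \ref{ass:inj} holds, and let $B\subset S^*$ be a Borel set with $\nu(B)<\infty$. The initial conditions of Zeno extremals with infinitely many impacts in $B$ form a null set in $T^*M$.
\end{lemma}
\begin{proof}
By transversality and the implicit function theorem, the domain of $P$ splits into countably many Borel pieces on each of which $P$ is the restriction of a smooth map $\zeta\mapsto\varphi_{\tau(\zeta)}(\tilde\Delta\zeta)$. Here $\varphi$ is the flow of $X_H$. The form $dH\wedge\omega^{n-1}$ is preserved by $\tilde\Delta$ and by the flow, and it is annihilated by $X_H$. So each of these maps preserves it. Since $P$ is injective, $\nu(P(Y))=\nu(Y)$ for Borel subsets $Y$ of its domain.

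Let $Z\subset B$ consist of the points whose orbit returns to $B$ infinitely often and has finite total duration $\mathcal T$. The first return map $P_B:Z\to Z$ is injective and preserves $\nu$. Hence
\[
 \int_Z \exp(-\mathcal T\circ P_B)\,d\nu=\int_{P_B(Z)}\exp(-\mathcal T)\,d\nu\le\int_Z\exp(-\mathcal T)\,d\nu<\infty .
\]
But $\mathcal T\circ P_B<\mathcal T$ on $Z$, so $\nu(Z)=0$. The sets $P^{-k}(Z)$ are then null too. Finally, the map from an initial condition to its first impact point is made up of countably many restrictions of submersions. It therefore pulls null sets back to null sets.
\end{proof}

\begin{theorem}\label{thm:steady}
For a hybrid Hamiltonian system satisfying Assumption \ref{ass:inj}, the initial conditions of steady Zeno extremals form a null set in $T^*M$. In particular, this set is null in $T^*_{x_0}M$ for almost every $x_0$.
\end{theorem}
\begin{proof}
The flux comes from a smooth form on the closed hypersurface $T^*M|_{h^{-1}(0)}$. So the part of $S^*$ in any compact subset of $T^*M$ has finite flux. Apply Lemma \ref{lem:rec} along a compact exhaustion, and then use Fubini's theorem.
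\end{proof}

\section{Spasmodic Zeno Executions}\label{sec:spasmodic}
In this section and the next we consider a controlled impact system with an actuated wall.

\begin{definition}[Finite Effort]
A Zeno extremal has \emph{finite effort} if its state stays in a compact subset of $M$ and $\int_0^{t_\infty}|u|\,dt<\infty$. The set of initial conditions of such extremals is denoted by $\mathcal N\subset T^*M$.
\end{definition}

Consider a mechanical system with $Q$ complete, $e\le1$, bounded control fields, a drift force bounded by $C(1+|\dot q|)$, and $\ell_0$ bounded below. By Gr\"onwall's inequality, each of its Zeno extremals of finite cost has finite effort. Some such restriction is necessary, by Example \ref{ex:blowup}.

We will show that $p_h$ is the only coordinate that can blow up, and that it does so within a set of finite flux. A \emph{flight} is a solution of \eqref{eq:ham} on a compact interval, with $h=0$ at both ends and $h>0$ in between. Let $\tau$ be its duration, $v,v'\ge0$ the initial and final values of $|y|$, and $a,b$ the initial and final values of $A$. Put
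\[
 \varepsilon=\int(1+|u|)\,dt,\qquad N=1+\sup(|\eta|+|p_z|),
\]
both taken over the flight.

\begin{lemma}\label{lem:flight}
The following hold uniformly for flights over a fixed compact coordinate box around a point of $\Gamma$, when $\varepsilon$ is small enough. Along the flight, $p_z$ varies by $O(\varepsilon N)$, and $A$ is within $O(\varepsilon N)$ of the affine function with end values $a,b$. Moreover,
\begin{gather}
 \beta p_h\tau=b-a+O(\varepsilon N),\label{eq:slope}\\
 \frac v\tau=-\frac{2a+b}6+O(\varepsilon N),\qquad \frac{v'}\tau=-\frac{a+2b}6+O(\varepsilon N).\label{eq:speeds}
\end{gather}
With $E$ and $p_z$ evaluated at either end,
\begin{gather}
 a^2+ab+b^2=3E+O(\varepsilon N^2),\label{eq:ellipse}\\
 N\le C(1+|p_z|+|a|+|b|)\le C'(1+|p_z|+|E|^{1/2}).\label{eq:N}
\end{gather}
\end{lemma}
\begin{proof}
The state varies by $O(\varepsilon)$ and $y$ vanishes somewhere, so $h+|y|=O(\varepsilon)$. The derivatives of $G$ in the state variables are $O((1+|u|)N)$. By \eqref{eq:ham}, $p_h$ and $p_z$ vary by $O(\varepsilon N)$. Also, $\eta$ is within $O(\varepsilon N)$ of an affine function with slope $-p_h$, where $p_h$ may be evaluated at any time of the flight. Together with \eqref{eq:A}, this gives the statement about $A$ and \eqref{eq:slope}.

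Parametrize the flight by $[0,\tau]$. Since $h$ vanishes at both ends,
\[
 v\tau=-\int_0^\tau(\tau-t)A\,dt,\qquad v'\tau=-\int_0^\tau tA\,dt,
\]
which gives \eqref{eq:speeds}. Substituting into \eqref{eq:E} at the initial time yields
\[
 E=a^2+\tfrac13(b-a)(2a+b)+O(\varepsilon N^2).
\]
This is \eqref{eq:ellipse}. The final time is symmetric.

Since $\beta\ge c$, \eqref{eq:A} gives $N\le C(1+|p_z|+|a|+|b|)+C\varepsilon N$. The quadratic form in \eqref{eq:ellipse} is positive definite, so $|a|+|b|\le C|E|^{1/2}+C\sqrt\varepsilon N$. Absorbing the small terms proves \eqref{eq:N}.
\end{proof}

Along a Zeno extremal, a subscript $k$ refers to the flight $[t_k,t_{k+1}]$. Thus $v_{k+1}=ev_k'$.

\begin{proposition}\label{prop:bounded}
Along a Zeno extremal of finite effort, the state converges to a point of $\Gamma$. Near $t_\infty$, the functions $\eta$ and $u$ are bounded and $w$ is Lipschitz.
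\end{proposition}
\begin{proof}
We have $\sum\varepsilon_k<\infty$, and flight $k$ has length $O(\varepsilon_k)$ in $M$. So late flights are close to the wall, and $h+|y|=O(\varepsilon_k)$ on them. The curve $z(t)$ is continuous and has finite length, so it converges. Thus Lemma \ref{lem:flight} applies to all late flights.

Since $H$ is constant, $|E|\le C(1+|p_z|)^2$. By \eqref{eq:N}, $N_k\le C(1+|p_z(t_k)|)$, and therefore
\[
 1+|p_z(t_{k+1})|\le(1+C\varepsilon_k)(1+|p_z(t_k)|).
\]
It follows that $N_k$ is bounded. So are $u$ and $\dot w$, which do not involve $p_h$.
\end{proof}

\begin{theorem}\label{thm:null}
For a controlled impact system with an actuated wall and any $e>0$, the set $\mathcal N$ is null in $T^*M$. In particular, $\mathcal N\cap T^*_{x_0}M$ is null for almost every $x_0$.
\end{theorem}
\begin{proof}
Since $\partial H/\partial p_h=y\neq0$ on $S^*$, the functions $(y,H,\eta,w)$ are coordinates there. Up to a constant factor,
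\[
 d\nu=|y|\,dy\,dp_h\,d\eta\,dw=dy\,dH\,d\eta\,dw,
\]
where $dw$ is Liouville measure on $T^*\Gamma$. Let $B_j\subset S^*$ be the set where $|y|,|H|,|\eta|\le j$ and $w$ lies in the $j$th set of a compact exhaustion of $T^*\Gamma$. Then $\nu(B_j)<\infty$. By Proposition \ref{prop:bounded}, the impacts of a Zeno extremal of finite effort lie in some $B_j$. Lemma \ref{lem:rec} completes the proof.
\end{proof}

\section{Structure of the Zeno Set}\label{sec:structure}
Fix a Zeno extremal of finite effort. By Proposition \ref{prop:bounded}, all errors in Lemma \ref{lem:flight} are $O(\tau_k)$. The load has a limit $\gamma_\infty$, and by \eqref{eq:ellipse}, $E\to\kappa^2$ for some $\kappa\ge0$. If $\gamma_\infty\neq0$, the motion is asymptotically self-similar.

\begin{proposition}\label{prop:ratio}
Suppose $\gamma_\infty\ne0$. Then $\kappa>0$, the pairs $(a_k,b_k)$ converge to a limit $(a,b)$, the ratio $\tau_k/v_k$ has a finite positive limit, and
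\[
 \frac{v_{k+1}}{v_k}\to\rho:=e\,\frac{a+2b}{2a+b}\in(0,1].
\]
\end{proposition}
\begin{proof}
By \eqref{eq:jump}, $ea_{k+1}+b_k\to-(1+e)\gamma_\infty\neq0$. So $\kappa>0$ by \eqref{eq:ellipse}. By \eqref{eq:speeds} and \eqref{eq:ellipse}, every limit point of $(a_k,b_k)$ lies on the arc
\[
 a^2+ab+b^2=3\kappa^2,\qquad 2a+b\le0,\qquad a+2b\le0 .
\]
This arc is the graph $b=-\phi(a)$, where
\[
 \phi(a)=\tfrac12\left(a+\sqrt{12\kappa^2-3a^2}\right),\qquad -2\kappa\le a\le\kappa,
\]
is increasing and strictly concave. Extend $\phi$ continuously by constants, and put $\Psi=(\phi-(1+e)\gamma_\infty)/e$. Then $a_{k+1}=\Psi(a_k)+o(1)$, and $\Psi$ is nondecreasing with finitely many fixed points.

Suppose $a_k$ does not converge. Choose $\alpha$ strictly between its lower and upper limits, with $\Psi(\alpha)\ne\alpha$. If $\Psi(\alpha)>\alpha$, then for large $k$ the inequality $a_k\ge\alpha$ implies $a_{k+1}\ge\alpha$. This contradicts the choice of $\alpha$. The case $\Psi(\alpha)<\alpha$ is symmetric. Hence $(a_k,b_k)$ converges.

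The numbers $2a+b$ and $a+2b$ do not both vanish. If $2a+b=0$, then $v_{k+1}/v_k\to\infty$ by \eqref{eq:speeds}, contradicting $v_k\to0$. So $2a+b<0$. This gives the limits of $\tau_k/v_k$ and of $\rho_k:=v_{k+1}/v_k$. Since $v_k\to0$, we have $\rho\le1$.

It remains to exclude $\rho=0$, that is, $(a,b)=(-2\kappa,\kappa)$. In this case $t_\infty-t_{k+1}=O(v_{k+1})$. So at time $t_{k+1}$, both $E$ and $\gamma$ are within $O(v_{k+1})$ of their limits. Note that $v_{k+1}=o(\rho_k)$. Just before this impact, \eqref{eq:E} reads
\[
 \kappa^2-b_k^2=2\beta p_hv_{k+1}/e+O(v_{k+1}).
\]
Since $\beta p_h\tau_k\to3\kappa$ by \eqref{eq:slope}, we get $\kappa-b_k\ge c\rho_k$. On the next flight, \eqref{eq:ellipse} and \eqref{eq:speeds} give
\[
 12\kappa^2-3a_{k+1}^2=(a_{k+1}+2b_{k+1})^2+O(v_{k+1})=O(\rho_{k+1}^2+v_{k+1}).
\]
Finally, \eqref{eq:jump} gives $e(a_{k+1}+2\kappa)=\kappa-b_k+O(v_{k+1})$. Together these imply $\rho_k\le C\rho_{k+1}^2$ for large $k$. This is impossible for a positive sequence tending to zero.
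\end{proof}

For elastic impacts, the borderline ratio $\rho=1$ can also be excluded. The limiting map $\Psi$ does not detect this, so the proof uses second-order terms.

\begin{proposition}\label{prop:elastic}
Suppose $e=1$ and $\gamma_\infty\neq0$. Then $\rho<1$, $\kappa>\gamma_\infty>0$, and the extremal is spasmodic.
\end{proposition}
\begin{proof}
We have $-6\gamma_\infty=(2a+b)+(a+2b)<0$ and $\kappa^2=\gamma_\infty^2+(a-b)^2/12$. If $a\ne b$, then $\rho\neq1$, and $|p_h|\to\infty$ by \eqref{eq:slope}. So it suffices to exclude $a=b=-\gamma_\infty$.

Assume this equality. Let $m_k$ be the maximum of $|\eta|$ on flight $k$. Then $m_k\to0$ by \eqref{eq:A}. Put
\[
 K=H-G_0(w),\qquad \eta_k=\eta(t_k^+),\qquad D_k=|K(t_k)|+v_k^2,\qquad r_k=\tau_k^2+\tau_km_k.
\]
On flight $k$ we have $y=O(\tau_k)$ and $h=O(\tau_k^2)$, while $w$ and $p_h$ vary by $O(\tau_k)$. A bar denotes the mean over this flight, so $\bar y=0$. With $G_1(w)=G_y(0,0,0,w)$, Taylor expansion gives
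\begin{align*}
 K&=(p_h+G_1)y-\gamma\eta-\tfrac12\beta\eta^2+O(r_k),\\
 \tfrac{d}{dt}(y\eta)&=-(p_h+G_1)y-\gamma\eta-\beta\eta^2+O(r_k),\\
 \dot\eta&=-(p_h+G_1)+O(\tau_k+m_k).
\end{align*}
Here $\gamma$, $\beta$ and $p_h+G_1$ may be frozen at $t_k^+$ without changing the errors. By the third line, $\eta$ is within $O(r_k)$ of an affine function. Its end values are $\eta_k$ and $-\eta_{k+1}$. Hence
\begin{equation}\label{eq:means}
 \bar\eta=\tfrac12(\eta_k-\eta_{k+1})+O(r_k),\qquad \overline{\eta^2}\ge cm_k^2-C\tau_k^4 .
\end{equation}
The product $y\eta$ does not jump at impacts. Averaging the first two lines therefore gives
\begin{equation}\label{eq:virial}
 \bar K=-\gamma\bar\eta-\tfrac12\beta\overline{\eta^2}+O(r_k),\qquad
 \frac{v_{k+1}\eta_{k+1}-v_k\eta_k}{\tau_k}=\bar K-\tfrac12\beta\overline{\eta^2}+O(r_k).
\end{equation}

By \eqref{eq:ham}, $\dot K=-dG_0(\dot w)$ is a smooth function of $(h,y,\eta,w)$ that vanishes when $h=y=\eta=0$. Thus $\dot K=c_1(w)\eta+c_2(w)y+O(\tau_k^2+m_k^2)$ for smooth functions $c_1,c_2$. So $K$ varies by $O(r_k)$ on the flight, and its net change is at most $C\tau_k(|\bar\eta|+\tau_k^2+m_k^2)$. Also, \eqref{eq:speeds} and \eqref{eq:A} give $v_{k+1}-v_k=O(r_k)$.

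Recall that $\tau_k\le Cv_k$ and $\gamma,\beta\ge c$, and that $r_k\le\theta m_k^2+C_\theta\tau_k^2$ for any $\theta>0$. Combining these facts with \eqref{eq:means} and \eqref{eq:virial}, we obtain $D_k\to0$ and, for large $k$,
\begin{align}
 |D_{k+1}-D_k|&\le C\tau_k(m_k^2+D_k),\label{eq:i1}\\
 \eta_{k+1}-\eta_k&\ge cm_k^2-CD_k,\label{eq:i2}\\
 v_k\eta_k-v_{k+1}\eta_{k+1}&\ge\tau_k(cm_k^2-CD_k).\label{eq:i3}
\end{align}

Let $\delta_k=t_\infty-t_k$, $\Lambda_k=\sup_{j\ge k}D_j>0$ and $\Sigma_k=\sum_{j\ge k}\tau_jm_j^2$. Summing \eqref{eq:i1} gives $\Lambda_k\le C(\Sigma_k+\delta_k\Lambda_k)$. So $\Lambda_k\le C\Sigma_k$ for large $k$.

Next, $\eta_k\le C\sqrt{\Lambda_k}$. Otherwise \eqref{eq:i2} and $m_j\ge|\eta_j|$ would show inductively that $(\eta_j)_{j\ge k}$ is positive and increasing, whereas it tends to zero. Further, by the Cauchy--Schwarz inequality,
\[
 v_k\le C\sum_{j\ge k}r_j\le C\sqrt{\delta_k\Sigma_k}+C\delta_k\sqrt{\Lambda_k}\le C\sqrt{\delta_k\Sigma_k}.
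\]
Summing \eqref{eq:i3} now yields
\[
 c\Sigma_k\le v_k\eta_k+C\delta_k\Lambda_k\le C\sqrt{\delta_k}\,\Sigma_k .
\]
Thus $\Sigma_k=0$ for large $k$, contradicting $0<\Lambda_k\le C\Sigma_k$.
\end{proof}

We use the center-stable manifold theorem \cite[Theorem III.7]{Shub} in the following form. A fixed point of a smooth local diffeomorphism has an open neighborhood such that all points whose forward orbit stays in it lie on one embedded $C^1$ disk. The codimension of the disk is the number of eigenvalues of modulus greater than one.

\begin{theorem}\label{thm:hyper}
Consider a controlled impact system with an actuated wall.
\begin{enumerate}
\item The points of $\mathcal N$ with $\gamma_\infty\ne0$ and $\rho<1$ lie in countably many $C^1$ hypersurfaces of $T^*M$.
\item If $e=1$ and the load vanishes nowhere, all of $\mathcal N$ lies in countably many $C^1$ hypersurfaces. In that case $\mathcal N\cap T^*_{x_0}M$ has Hausdorff dimension at most $n-1$ for almost every $x_0$. It is null for all $x_0$ outside a set of Hausdorff dimension at most $n-1$.
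\end{enumerate}
\end{theorem}
\begin{proof}
Use $(v,\eta,w,H)$, with $v=y>0$, as coordinates for post-impact points. Let $\hat P$ be the return map in these coordinates. By Proposition \ref{prop:ratio}, the post-impact points of an extremal as in (1) converge to a point $\xi$ with $v=0$.

Extend $G$ smoothly to $h<0$, and rescale by $t=v\hat t$, $h=v^2\hat h$, $y=v\hat y$, $p_h=\hat p/v$. Then \eqref{eq:ham} becomes
\[
 \hat h'=\hat y,\quad \hat y'=G_\eta,\quad \eta'=-\hat p-vG_y,\quad \hat p'=-v^2G_h,\quad w'=v(G_{p_z},-G_z),
\]
with initial values $\hat h=0$, $\hat y=1$ and $\hat p=H-G(0,v,\eta,w)$. This problem is smooth across $v=0$. At $\xi$, the solution $\hat h$ is a polynomial of degree at most three. It vanishes at $\hat t=0$ and at $\hat t=\lim\tau_k/v_k$, with slopes $1$ and $-\rho/e<0$. So it is positive in between. By the implicit function theorem, $\hat P$ extends smoothly to a neighborhood of $\xi$, and it fixes $\xi$.

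The extension multiplies $v$ by a smooth factor, equal to $\rho$ at $\xi$. On $\{v=0\}$ it preserves $w$ and $H$, and the relations \eqref{eq:jump} and \eqref{eq:ellipse} hold without error. So on the $\eta$-line through $\xi$, it acts on $-\gamma-\beta\eta$ by $\Psi$. Since
\[
 \Psi'(a)=\frac{2a+b}{e(a+2b)}=\frac1\rho,
\]
the eigenvalues of $D\hat P(\xi)$ are $\rho,1/\rho,1,\dots,1$. The center-stable disk of $\xi$ is therefore a hypersurface.

Countably many of the associated neighborhoods cover all such points $\xi$. The post-impact points of each extremal in (1) eventually stay in one of these neighborhoods, and so lie on its disk. Over the interior of $M$, the map from an initial condition to its $k$th post-impact point is a submersion on its open domain. The preimages of the disks, together with $T^*M|_{\partial M}$, are the required hypersurfaces.

The first claim in (2) now follows from Proposition \ref{prop:elastic}. In particular, $\mathcal N$ is covered by countably many compact sets $Y$ with $\mathcal H^{2n-1}(Y)<\infty$. Eilenberg's inequality \cite[2.10.25]{Federer} states, in a chart, that
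\[
 \int^*\mathcal H^{2n-1-j}(Y\cap T_x^*M)\,d\mathcal H^j(x)\le C\,\mathcal H^{2n-1}(Y).
\]
The cases $j=n$ and $j=n-1$ give the other two claims.
\end{proof}

The family \eqref{eq:ball} shows that codimension one cannot be improved.

\begin{remark}
For the ball of the introduction with arbitrary $e$, the equations $\rho=1$ and $ea+b=-(1+e)\gamma$ determine $(a,b)$, and hence $H$. So its set $\mathcal N$ lies in countably many hypersurfaces for every $e>0$. This agrees with the numerical observation in \cite[Fig.~2]{CO1} that the Zeno costates appear to form a curve.
\end{remark}

\section{Optimal Control for Mechanical Systems}\label{sec:min}
A small set of extremals can still contain the optimal one, so minimizers need a separate argument. Let $Q$ be a Riemannian manifold with boundary and inward unit normal $\mathbf n$. Let $F(t,q,\dot q)$ be a force. The system is now \emph{fully actuated}: $u$ is an arbitrary tangent vector, and $|u|$ is its Riemannian norm. We use the standard solution concept of nonsmooth mechanics \cite{Brogliato}, which allows accumulating impacts and lasting contact.

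\begin{definition}[Process]
A process is a pair $(q,u)$, where $q:[0,T]\to Q$ is Lipschitz, $\dot q$ has bounded variation, $u\in L^2$, and
\[
 D\dot q=(F+u)\,dt+\mathbf n\,dR\quad\text{on }(0,T).
\]
Here $D$ is the covariant differential and $R\ge0$ is a measure carried by $\{t:q(t)\in\partial Q\}$. At all such times in $(0,T)$, the normal velocity must satisfy $y^+=-ey^-$. A contact time is an \emph{impact} if $y\neq0$ and a \emph{grazing time} if $y=0$. Velocities at $0$ and $T$ are one-sided limits.
\end{definition}

\begin{problem}\label{prob}
Minimize
\[
 \int_0^T\left(\tfrac12|u|^2+\ell_0(t,q,\dot q)\right)dt+g(q(T),\dot q(T))
\]
over processes with a prescribed initial state. The final state is either free or prescribed.
\end{problem}

Since $y$ has one-sided limits and $e>0$, the grazing times form a closed set, and impacts can accumulate only at grazing times. In a local orthonormal frame containing $\partial_h$, the system has the form of Definition \ref{def:cis}, with $\beta=1$. Its load does not depend on the costate:
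\[
 \gamma(t,q,\dot q)=-\langle F,\mathbf n\rangle-\nabla^2h(\dot q,\dot q),\qquad (q,\dot q)\in T\partial Q .
\]
For example, $\gamma>0$ for a particle under gravity above the graph of a convex function.

\begin{theorem}\label{thm:min}
Let $(q,u)$ be a minimizer of Problem \ref{prob}, with $e>0$.
\begin{enumerate}
\item If $t_0\in(0,T)$ is a grazing time with negative load, there are no impacts near $t_0$.
\item If $e=1$ and $t_0\in(0,T)$ is a grazing time with positive load, then $q(t)\in\partial Q$ for all $t$ near $t_0$.
\item Suppose $e=1$, the load vanishes nowhere on $[0,T]\times T\partial Q$, and the prescribed end states are not in $T\partial Q$. Then $q$ has finitely many impacts. If the load is positive, then $q$ also has no grazing times in $[0,T)$, and there $(q,\dot q)$ is the projection of an extremal.
\end{enumerate}
\end{theorem}

The proof changes only the normal motion near a grazing time. An arc that spirals into the grazing set must cross the arc that leaves it. Cutting out the resulting loop, and spending the time saved on the approach, lowers the cost.

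We will use time reversal. Every minimizer is also a minimizer between its own end states. Reversing time then gives a minimizer of a problem of the same type, with restitution $1/e$ and the same load along the curve.

\subsection{Comparison of Normal Motions}
Fix a minimizer and a grazing time $t_0$. From now on $\gamma$ denotes the load at $t_0$. In boundary normal coordinates $q=(h,s)$, the equation of motion is
\[
 dy=A\,dt+dR,\qquad A=\Phi^h+u^h,\qquad \ddot s=\Phi^s+u^s,
\]
where $\Phi(t,q,\dot q)$ collects $F$ and the Christoffel terms. In particular $s\in W^{2,2}$. The running cost is
\[
 L=\tfrac12(A-\Phi^h)^2+\tfrac12|\ddot s-\Phi^s|^2+\ell_0 .
\]

\begin{lemma}\label{lem:lift}
On each interval without grazing times, the minimizer lifts to an extremal. The lift is smooth up to the ends of every interval on which $q\notin\partial Q$. Near $t_0$, the costates $p_z$ of these lifts can be taken uniformly bounded.
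\end{lemma}
\begin{proof}
Off the wall, $q$ is an unconstrained minimizer of $\int L\,dt$. The integrated Euler--Lagrange equation says that $p_{\dot q}=-L_{\ddot q}$ and $p_q=-\dot p_{\dot q}-L_{\dot q}$ are absolutely continuous, with $\dot p_q=-L_q$. These are Hamilton's equations for $H$. Since $L_q$ and $L_{\dot q}$ are integrable, the solution extends to the ends of the interval, and is smooth there.

At an impact, the time and the state $(y^-,s,\dot s)$ can be varied freely, because transversality preserves $h\ge0$. The boundary terms of the first variation give \eqref{eq:reset}. This is the usual hybrid maximum principle for regular arcs \cite[Theorem 4]{CO2}.

Near $t_0$ we may also vary $s$ while keeping $(h,A)$ fixed, regardless of grazing times. So the formulas for $p_s$ and $p_{\dot s}$ define continuous functions on a whole neighborhood of $t_0$ in $[0,T]$. The costate of the appended time variable has derivative $O(1+|u|)$. It is determined only up to a constant on each interval, so it can be taken bounded too.
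\end{proof}

A \emph{normal motion} is a pair $(h,A)$ with $h\ge0$, $\dot h=y$ and $dy=A\,dt+dR$, where $R\ge0$ is carried by $\{h=0\}$ and the impact law holds. On any interval $W$,
\begin{equation}\label{eq:speedbound}
 \sup_W|y|\le\max_{\partial W}|y|+\int_W|A|\,dt .
\end{equation}
Indeed, if $e\le1$, impacts do not increase $|y|$, and one integrates from the left endpoint or from the last grazing time. If $e\ge1$, one integrates backwards.

\begin{lemma}\label{lem:compare}
Let $W$ run through intervals whose endpoints tend to $t_0$. On each, let $(\tilde h,\tilde A)$ be a normal motion with the same end values of $(h,y)$ as the minimizer. Suppose $\tilde A=O(1)$ and $\tilde h+|\tilde y|=O(|W|)$. Then
\[
 \int_W(A+\gamma)^2dt\le\int_W(\tilde A+\gamma)^2dt+o(|W|).
\]
If the final state is free and $W$ ends at $T$, the values of $h$ at $T$ may differ by $o(|W|)$.
\end{lemma}
\begin{proof}
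By full actuation, keeping $s$ and replacing $(h,A)$ by $(\tilde h,\tilde A)$ on $W$ gives another process. Write $L=\frac12(A+\gamma)^2+L_0(t)+\mathcal E$, where $L_0$ is the sum of the last two terms of $L$ at $h=y=0$. As $(t,h,y)\to(t_0,0,0)$,
\[
 |\mathcal E|\le o(1)(1+|A|)+C(h+|y|)(1+|\ddot s|^2).
\]
Let $X$ and $\tilde X$ be the two integrals in the statement. Then $\int_W|A|\le C(|W|+X)$. By \eqref{eq:speedbound}, the same bound holds for $\sup_W(h+|y|)$. Since $\int_W(1+|\ddot s|^2)\to0$, the integral of $|\mathcal E|$ is $o(|W|+X)$ for the minimizer and $o(|W|)$ for the competitor. The terminal cost changes by at most $o(|W|)$. Minimality gives $X\le\tilde X+o(|W|+X)$. Since $\tilde X=O(|W|)$, the claim follows.
\end{proof}

We refer to $\int(A+\gamma)^2dt$ as the \emph{model cost}.

\subsection{Entry Times}
Call a grazing time $t_0>0$ an \emph{entry time} if some interval $(t_0-\delta,t_0)$ contains no grazing times. The entry is \emph{Zeno} if impacts accumulate at $t_0$ from the left, and \emph{smooth} otherwise. By Lemma \ref{lem:lift}, a Zeno entry comes from a Zeno extremal of finite effort, so $\kappa$ is defined as in Section \ref{sec:structure}. For a smooth entry, put $\kappa=A(t_0^-)$. This is nonnegative because $h\ge0$.

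Say that $t_0$ has \emph{short loops} if there are $t'\le t_0\le t''$, with $t''-t'$ positive and arbitrarily small, such that $(h,y)(t')=(h,y)(t'')$.

\begin{lemma}\label{lem:stretch}
Let $t_0$ be an entry time with $\gamma\ne0$. Then $\kappa\ge\max(\gamma,0)$. Equality holds if $t_0$ has short loops. It also holds if the entry is Zeno, $t_0=T$, and the final state is free.
\end{lemma}
\begin{proof}
As $t\nearrow t_0$,
\begin{equation}\label{eq:incoming}
 A=O(1),\qquad y=O(t_0-t),\qquad A^2-2\dot Ay\to\kappa^2 .
\end{equation}
This is clear for a smooth entry. For a Zeno entry, the first two bounds follow from Propositions \ref{prop:bounded} and \ref{prop:ratio}. The limit follows from \eqref{eq:E}, since $\dot A=p_h+O(1)$ by \eqref{eq:ham} and $G_{\eta\eta}=-1$. Moreover $(A+\gamma)y=-\eta y+o(|y|)$, and $\eta y$ is continuous. So the jump of $(A+\gamma)y$ at the $k$th impact is $o(\tau_k)$.

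Fix a large $\lambda$ and let $\sigma\searrow0$. On $I=[t_0-(\lambda+1)\sigma,\,t_0-\sigma]$, take a rescaled bump function $\psi$, vanishing near the ends, with
\[
 \int_I\psi\,dt=\pm\sigma,\qquad \psi=O(\lambda^{-1}),\qquad \dot\psi=O(\lambda^{-2}\sigma^{-1}).
\]
Let $\theta$ fix the left end of $I$ and satisfy $\dot\theta=1+\psi$. Define $\tilde h$ by $\tilde h\circ\theta=h$. This is a normal motion with the same end states as $h|_I$, and its duration is changed by $\pm\sigma$. Its acceleration is given by
\[
 \tilde A\circ\theta=A(1+\psi)^{-2}-y\dot\psi(1+\psi)^{-3}.
\]
Since $y\dot\psi=O(\lambda^{-1})$, the model cost changes by
\[
 \int_I\left[\psi(A+\gamma)^2-2(A+\gamma)(2A\psi+y\dot\psi)\right]dt+O(\sigma/\lambda),
\]
with a constant independent of $\lambda$. Integrate the $\dot\psi$ term by parts. The jumps contribute $o(\sigma)$, and the integrand becomes $\psi(\gamma^2-A^2+2\dot Ay)$. By \eqref{eq:incoming}, the change is
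\begin{equation}\label{eq:price}
 \pm(\gamma^2-\kappa^2)\sigma+O(\sigma/\lambda)+o(\sigma).
\end{equation}

Suppose $\gamma>0$. Shorten $I$ by $\sigma$, and follow it by the original motion on $[t_0-\sigma,t_0]$. Then rest on the wall for the time $\sigma$, with $\tilde A=-\gamma$. Resting has zero model cost. Apply Lemma \ref{lem:compare} and \eqref{eq:price}, letting $\sigma\to0$ and then $\lambda\to\infty$. This gives $\kappa\ge\gamma$.

Now take a short loop and put $\sigma=t''-t'$. Since $R\ge0$, we have $\int_{t'}^{t''}A\,dt\le0$. By the Cauchy--Schwarz inequality, the loop has model cost at least $\min(\gamma,0)^2\sigma$. Lengthen $I$ by $\sigma$, follow it by the original motion on $[t_0-\sigma,t']$, and omit the loop. This competitor rejoins the minimizer at $t''$, and it satisfies the bounds of Lemma \ref{lem:compare} by \eqref{eq:incoming}. We obtain $\gamma^2-\kappa^2-\min(\gamma,0)^2\ge0$, that is, $\kappa\le\max(\gamma,0)$.

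In the last case of the lemma, take $t''=T$ and let $t'$ be a zero of $y$ in a late flight. Then $y(t')=y(T)$ and $h(t')=O(\sigma^2)$, so the same comparison applies.
\end{proof}

\begin{proposition}\label{prop:noentry}
Suppose that $\gamma<0$, or that $\gamma>0$ and $e=1$. Suppose also that $t_0<T$ or that the final state is free. Then $t_0$ is not a Zeno entry time.
\end{proposition}
\begin{proof}
A Zeno entry would have $\kappa>\max(\gamma,0)$, by Propositions \ref{prop:ratio} and \ref{prop:elastic}. By Lemma \ref{lem:stretch}, it suffices to find short loops when $t_0<T$.

If grazing times accumulate at $t_0$ from the right, take $t'=t_0$. Otherwise, let $\delta$ be so small that $t_0$ is the only grazing time in $[t_0-\delta,t_0+\delta]$. We show that the curves traced by $(h,y)$ on $[t_0-\delta,t_0)$ and on $(t_0,t_0+\delta]$ meet. Suppose they do not.

The $k$th incoming flight traces a path $C_k$ in the half-plane $h\ge0$, from $(0,v_k)$ to $(0,-v_{k+1}/e)$. These paths shrink to the origin, and each separates the origin from infinity in the half-plane. If impacts do not accumulate at $t_0$ from the right, the outgoing curve begins as a nonconstant continuous path from the origin. It then meets $C_k$ for large $k$, a contradiction.

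So the outgoing impacts can be listed in chronological order by the integers $j\le0$. Their launch speeds $\hat v_j$ tend to $0$ as $j\to-\infty$. Two paths in a half-plane must meet if their endpoints interlace on its boundary. Hence $\hat v_j<v_k$ implies $\hat v_{j+1}<v_{k+1}$, for $j<0$ and all large $k$. Fix a large $k$. For all sufficiently negative $j$, iteration gives $\hat v_0<v_{k-j}$. Letting $j\to-\infty$ gives $\hat v_0=0$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
(1) Suppose impacts accumulate at $t_0$. After reversing time if necessary, they do so from the left. By Proposition \ref{prop:noentry}, grazing times also accumulate from the left. So there are intervals $W$, with endpoints tending to $t_0$, that contain an impact and whose only grazing times are their two endpoints.

Compare with $\tilde h=\tilde A=0$ on $W$. Since $\gamma<0$ and $\int_WA\le0$, Lemma \ref{lem:compare} gives $\int_WA^2=o(|W|)$. Up to a countable set, $W$ is a union of flights. On one of them, the mean of $A^2$ is therefore $o(1)$.

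Apply Lemma \ref{lem:flight} to this flight, noting that $\varepsilon=o(1)$ and that $p_z$ is bounded by Lemma \ref{lem:lift}. Since $A$ is nearly affine, $|a|+|b|\le o(1)+C\varepsilon N$. By \eqref{eq:N} and \eqref{eq:ellipse}, $N=O(1)$ and $a,b,E=o(1)$. One end of this flight is an impact inside $W$, and $E$ does not jump there. So \eqref{eq:N} and \eqref{eq:ellipse} give $N=O(1)$ and $a,b=o(1)$ on the adjacent flight as well. At their common impact, \eqref{eq:jump} now gives $\gamma=o(1)$, a contradiction.

(2) If the claim fails, some component of the set of nongrazing times has an endpoint in $(0,T)$ so close to $t_0$ that the load there is positive. Rename this endpoint $t_0$. After reversing time if necessary, it is an entry time. The entry is smooth by Proposition \ref{prop:noentry}, and $\kappa\ge\gamma$ by Lemma \ref{lem:stretch}. We use the function $\chi(r)=r(1-r)^2$ on $[0,1]$, which satisfies
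\[
 \chi'(0)=1,\qquad \chi(1)=\chi'(1)=0,\qquad \int_0^1\chi''=-1,\qquad \int_0^1(\chi'')^2=4 .
\]

Suppose $\kappa>\gamma$. There are no short loops, so there are no grazing times just after $t_0$. By Proposition \ref{prop:noentry} in reversed time, there are no impacts there either. Thus $h$ is smooth on each side of $t_0$, with $A(t_0^\pm)\ge0$. On $[t_0-\sigma,t_0+\sigma]$, put
\[
 \tilde h=h+\mu\sigma^2\chi(|t-t_0|/\sigma),\qquad \mu=\gamma/4 .
\]
This is a normal motion with an elastic impact at $t_0$. The model cost changes by
\[
 \left[-2\mu\big(A(t_0^-)+A(t_0^+)+2\gamma\big)+8\mu^2\right]\sigma+o(\sigma)\le-\tfrac12\gamma^2\sigma+o(\sigma),
\]
contradicting Lemma \ref{lem:compare}.

Suppose $\kappa=\gamma$. On $[t_0-\sigma,t_0]$, use $\sigma$ as the unit of time and $\gamma$ as the unit of acceleration. The following values hold up to $o(1)$ as $\sigma\to0$. The minimizer starts from $(h,y)=(\frac12,-1)$ and has model cost $4$. Fix a small $\mu>0$. Let the competitor use the constant acceleration that brings it to the wall with speed $\mu$. This acceleration is $1-\mu^2$, and it acts for the time $1/(1+\mu)$. During the remaining time $d=\mu/(1+\mu)$, let the competitor follow $\mu d\,\chi(t/d)$, with $t$ measured from the impact. It ends at the origin, and its model cost is
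\[
 \frac{(2-\mu^2)^2}{1+\mu}+\frac{4\mu^2}{d}-2\mu+d=4-\mu+O(\mu^2)<4 .
\]
This again contradicts Lemma \ref{lem:compare}.

(3) By (1) and (2), impacts do not accumulate in $(0,T)$. They do not accumulate at a prescribed end, since it is not a grazing time. There remains the case that the final state is free and $T$ is a grazing time.

If the load at $T$ is negative, the proof of (1) applies at $t_0=T$. If it is positive, then by (2) the grazing times form an open and closed subset of some interval $(T-\delta,T)$. Either they fill this interval, and it contains no impacts, or $T$ is an entry time. Such an entry is not Zeno, by Proposition \ref{prop:noentry}. So there are finitely many impacts.

If the load is positive everywhere, the grazing times form an open and closed subset of $(0,T)$. This subset omits the times near $0$, so it is empty. Lemma \ref{lem:lift} supplies the extremal.
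\end{proof}

Theorem \ref{thm:min} does not assert that minimizers exist. For completeness, we record a case in which the direct method provides them.

\begin{proposition}
Let $e=1$, let $Q$ be complete, let $|F|\le C(1+|\dot q|)$, and let $\ell_0$ be bounded below. If both end states are prescribed over the interior of $Q$ and some process joins them, then a minimizer exists.
\end{proposition}
\begin{proof}
Since $y^++y^-=0$ at contact, the reaction does no work:
\[
 d\big(\tfrac12|\dot q|^2\big)=\langle F+u,\dot q\rangle\,dt .
\]
Along a minimizing sequence, $u$ is bounded in $L^2$. So the speeds are bounded, and the curves stay in a compact set. Pairing the equation of motion with a smooth extension of $\mathbf n$ bounds the mass of $R$, and hence the variation of $\dot q$.

Along a subsequence, $q$ converges uniformly, $\dot q$ converges almost everywhere, and $u$ and $R$ converge weakly. The equation of motion and the energy identity pass to the limit. So do the end states, because the measures $R$ vanish on fixed neighborhoods of $0$ and $T$. In the limit, the speed and the tangential velocity are continuous, which forces $y^+=-y^-$ at contact. Lower semicontinuity of the cost finishes the proof.
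\end{proof}

\section{Examples}\label{sec:examples}
The first example applies the results to the main example of \cite{COG}. The others show that the hypotheses cannot simply be dropped.

\begin{example}[Oscillating Table]
Let an elastic ball under gravity $\gamma_0$ bounce on a table at height $A_0\sin\Omega t$, with $A_0>0$. In terms of the height above the table, the load is $\gamma_0-A_0\Omega^2\sin\Omega t$. Theorem \ref{thm:null} applies for all parameter values. If $A_0\Omega^2<\gamma_0$, every minimizer of the terminal cost problem that starts above the table has finitely many impacts and comes from an extremal. Otherwise, impacts of a minimizer can accumulate in $(0,T)$ only at the finitely many zeros of the load.
\end{example}

\begin{example}[Unactuated Wall]
Let an inelastic ball under gravity move in a vertical half-plane, with horizontal thrust only and $\ell_0=0$. Its vertical motion does not depend on the control. So every extremal starting above the floor is Zeno with finite effort. Thus Theorem \ref{thm:null} needs an actuated wall.
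\end{example}

\begin{example}[Infinite Effort]\label{ex:blowup}
Let $\ddot q=u$ on $Q=[0,1]$, with $\ell_0=0$ and $e<1$. Along extremals, $H=\dot u\dot q-\frac12u^2$ and $u^+=-u^-/e$. Start in the open set where $H>0$ and $u\dot q>0$. These inequalities persist, and $|u|$ increases between impacts. After $k$ impacts, $|u|\ge e^{-k}|u(0)|$. So the next crossing takes at most $(2e^k/|u(0)|)^{1/2}$. All these extremals are Zeno. Thus Theorem \ref{thm:null} needs the restriction to finite effort.
\end{example}

\begin{example}[Inelastic Impacts]
For the ball with $e<1$, $\ell_0=g=0$ and free final state, the control $u=0$ is optimal. Its trajectory is Zeno whenever $T$ exceeds the stopping time. Thus Theorem \ref{thm:min}(3) needs elastic impacts. A version with fixed end states is studied in \cite{CO1}.
\end{example}

\begin{example}[Zero Load]
Let $\ddot h=u$ on $Q=[0,\infty)$, with $e=1$, $\ell_0=h$, $g=0$ and free final state. Here $\gamma=0$. We show that a minimizer is Zeno for an open set of initial states with $h(0)>0$.

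Changing the sign of $h$ at each impact unfolds a process into a function $\xi\in W^{2,2}$ with $|\ddot\xi|\le|u|$. Conversely, $|\xi|$ is a process with control $\operatorname{sgn}(\xi)\ddot\xi$. So we obtain a minimizer $|\xi|$ by minimizing the strictly convex functional
\[
 \int_0^T\left(\tfrac12\ddot\xi^2+|\xi|\right)dt
\]
with the given initial data. This is the variational problem of Berkovitz and Pollard \cite{BP}. We recall why its solution oscillates.

Let $\lambda(t)=|\xi|^{1/4}+|\dot\xi|^{1/3}$, and let $V(t)$ be the cost on $[t,T]$. Suppose $t+\lambda(t)\le T$. Steering to rest along a cubic gives $V(t)\le C\lambda(t)^5$, and hence $\lambda(t+\lambda(t))\le C\lambda(t)$. By scaling, the cost on $[t,t+\lambda(t)]$ is at least $c\lambda(t)^5$. So along the iteration $t\mapsto t+\lambda(t)$, both $V$ and $\lambda$ decay geometrically. If $\lambda(0)/T$ is small enough, there is therefore a first time $t_*<T$ with $\xi=\dot\xi=0$, and $\xi$ vanishes afterwards.

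The Euler--Lagrange equation gives $|\xi^{(4)}|\le1$, with $\xi^{(4)}=-\operatorname{sgn}\xi$ where $\xi\ne0$. In particular $\xi\in C^3$. If $\xi$ were positive just before $t_*$, it would equal $-(t-t_*)^4/24$ there, which is absurd. The negative case is symmetric. So $\xi$ has infinitely many zeros before $t_*$, and they are all simple. Each is an impact of $|\xi|$. Thus Theorem \ref{thm:min}(3) needs the hypothesis on the load, even for polynomial data.
\end{example}

\section{Conclusions}
Under Assumption \ref{ass:inj}, steady Zeno extremals are negligible without the boundary identity property. At an actuated wall, so are spasmodic extremals of finite effort. With full actuation, elastic impacts and nonvanishing load, no minimizer with nongrazing prescribed end states is Zeno. Three questions remain.

\subsection{Isolated Zeros of the Load}
Theorem \ref{thm:min} does not decide whether elastic impacts of a minimizer can accumulate at a simple zero of the load. Such zeros occur for a rapidly oscillating table.

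\subsection{Underactuated Minimizers}
Sections \ref{sec:spasmodic} and \ref{sec:structure} need only an actuated wall. Section \ref{sec:min} uses full actuation to change the normal motion while keeping the tangential motion. An extension would have to correct the resulting tangential error.

\subsection{The Borderline Ratio}
For $e\ne1$, the Zeno extremals of finite effort with $\rho=1$ form a null set by Theorem \ref{thm:null}. We have not shown that they lie in countably many hypersurfaces in general.

\end{document}
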